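\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lcb}{{\rm lcb}}
\newcommand{\ucb}{{\rm ucb}}
\newcommand{\LCB}{{\bf LCB}}
\newcommand{\UCB}{{\bf UCB}}

\begin{document}
\begin{center}
{\Large Sample-path Complexity of Bounding Boxes for\\[1mm]
Multi-objective Bayesian Optimization of Risk Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this study, we determine how many Gaussian process (GP) sample paths are needed to identify the Pareto front (PF) of risk measures with sampled bounding boxes.
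Inatsu et al.\ proposed these boxes as a way to handle general risk measures, and left the size of the resulting approximation error open.
We consider finitely many designs, a $d$-dimensional environmental variable and a Mat\'ern kernel of smoothness $\nu$.
We prove that their algorithm needs $\exp\{\Theta(\epsilon^{-d/\nu})\}$ paths per iteration to reach accuracy of order $\epsilon$, with matching upper and lower bounds.
This holds for the worst-case risk, conditional value-at-risk, lower quantiles, mean--deviation measures, and every law-invariant coherent risk measure except the mean.
With polynomially many paths, the algorithm stops, reports accuracy $\epsilon$, and can be wrong by $\{\log(1/\epsilon)\}^{-\nu/d}$, even for functions that are affine in the environmental variable.
For the mean, polynomially many paths suffice.
Finally, we give a reflected version of the sampled box that needs only $O(\log(1/\epsilon))$ paths for every concave or convex Lipschitz risk measure.
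\end{abstract}

\section{Introduction}
In this study, we examine the cost of the sampling-based approach to Pareto optimization under input uncertainty.
Each of $M$ expensive functions $f^{(m)}(x,w)$ depends on a design $x$ and a random environment $w$.
A risk measure turns it into an objective $F^{(m)}(x)=\rho^{(m)}(f^{(m)}(x,\cdot))$, and the task is to find the PF of these objectives from noisy evaluations.

\cite{inatsu} gave a Bayesian optimization (BO) algorithm for this task that accepts general risk measures.
It encloses each objective vector in a bounding box, and stops when no box protrudes from the pessimistic PF by more than $\epsilon$.
When no formula for the box is available, they draw $S$ paths from the GP posterior, discard those that leave the credible band, and take the smallest and largest risk of the others.
This \textit{sampling method} requires only the ability to evaluate the risk measure.
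Their Theorem 4.4 accounts for a finite $S$ by adding two unspecified parameters, $\epsilon_{\rm lcb}$ and $\epsilon_{\rm ucb}$, to the final error.
Estimating such errors is the first open problem in their conclusion.

We show that the error decays only as a power of $\log S$.
The reason can be described informally.
After $n$ evaluations of a design, a posterior path has about $N=n^{d/(2\nu+d)}$ nearly independent fluctuations across the environment, each of size $N^{-\nu/d}$.
A risk-averse measure penalizes them as if they were real risk.
If the design is in fact insensitive to the environment, only a fraction $e^{-cN}$ of the paths escapes this penalty.
Once $N$ passes a multiple of $\log S$, the whole box lies below the truth.
A design that already varies with the environment pays a much smaller penalty, so the algorithm keeps the risky design and drops the safe one.

Table \ref{tab:summary} lists the resulting numbers of paths. The contributions are the following:
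\begin{itemize}
\item We prove that the worst-case error of the sampling method has order $(\log S)^{-\nu/d}$. Both bounds concern the output of the full algorithm, including its acquisition function (AF), rejection step and stopping condition.
\item We prove a dichotomy for risk-averse measures. Polynomially many paths suffice if every objective is a Bayes risk. One objective of any other kind makes the number exponential.
\item We construct a sampled box that uses the same access to the risk measure and is valid with logarithmically many paths.
\end{itemize}

\begin{table}[tb]
\centering
\caption{Sample paths per iteration for inference discrepancy at most $2\epsilon$}
\label{tab:summary}
\begin{tabular}{c|c|c}\hline\hline
Method & Risk measures & Number of paths\\ \hline
Sampling & All Bayes risks & $\epsilon^{-O(1)}$ (Theorem \ref{thm:upper})\\
Sampling & Risk-averse, not all Bayes risks & $\exp\{\Theta(\epsilon^{-d/\nu})\}$ (Corollary \ref{cor})\\
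Reflection & Concave or convex & $O(\log(1/\epsilon))$ (Theorem \ref{thm:reflect})\\ \hline\hline
\end{tabular}
\end{table}

\paragraph{Related Work}
Box-based Pareto optimization with GPs was studied earlier by \cite{zuluaga} and, for the mean and standard deviation, by \cite{iwazaki}. Their boxes are given by formulas.
Posterior paths have been used to optimize risk measures by \cite{cakmak} and \cite{nguyen}, and the regret bound of the latter for Thompson sampling (TS) assumes that the function is drawn from the prior.
Under that assumption the truth is exchangeable with the paths, so the range of $S$ sampled risks misses it with probability at most $2/(S+1)$.
This argument is unavailable for a fixed function in a reproducing kernel Hilbert space (RKHS), which is the assumption of \cite{inatsu}.
Frequentist guarantees based on several posterior draws are known for tabular reinforcement learning \citep{tiapkin} and for Pareto sets of mean vectors \citep{kone}.
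We know of no earlier bound, in either direction, on the number of paths for nonlinear risk measures of an RKHS function.

The closest negative result is that of \cite{zhang}.
They show that Thompson samples concentrate in high-dimensional combinatorial bandits, so that optimism is exponentially rare in the dimension.
Our lower bound uses the same principle, but our dimensions are fixed and the effective dimension is produced by the algorithm's own queries.
TS can also fail in matrix games \citep{odonoghue}.
For GP-TS, \cite{takeno} prove a polynomial dependence on the failure probability, and \cite{wang} show that the overshoot of sampled maxima costs a logarithmic factor.
The failure of frequentist calibration for nonlinear functionals of nonparametric posteriors is classical \citep{freedman,castillo}.
Our reflected box combines variance inflation \citep{agrawal}, the use of convexity to obtain optimism \citep{abeille}, and the reflection in the basic bootstrap interval \citep{davison}.

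\section{Preliminary}
\paragraph{Problem Setup}
Let $\X$ be a set of $K\ge2$ designs, let $w$ be uniform on $\Omega=[0,1]^d$, and let $M\ge1$.
An evaluation at $(x,w)$ returns $f^{(m)}(x,w)$ for all $m\in[M]$, with independent $N(0,\varsigma^2)$ noises, $\varsigma>0$.
Every coordinate of $\bm F=(F^{(1)},\dots,F^{(M)})$ is to be maximized.
For $\bm y\in\mathbb R^M$ and a finite set $E\subset\mathbb R^M$, put
\[
D(\bm y,E)=\min_{\bm e\in E}\max_{m\in[M]}(y_m-e_m).
\]
The region dominated by $E$ is $\{D(\cdot,E)\le0\}$, and its boundary ${\rm Par}(E)=\{D(\cdot,E)=0\}$ is the PF of $E$.
The $\ell_\infty$ distance from $\bm y$ to ${\rm Par}(E)$ is $|D(\bm y,E)|$.
With $Z^\ast={\rm Par}(\bm F(\X))$, the \textit{inference discrepancy} of \cite{inatsu} for $\Pi\subset\X$ is therefore
\[
I(\Pi)=\max\Big\{\max_{\bm y\in Z^\ast}|D(\bm y,\bm F(\Pi))|,\ \max_{x\in\Pi}|D(\bm F(x),\bm F(\X))|\Big\}.
\]

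\paragraph{Risk Measures}
A risk measure is a functional on $L^\infty(\Omega)$.
The Bayes risk is $\bar g=\int_\Omega g$.
We write $g\preceq g'$ (convex order) if $\int\varphi(g)\le\int\varphi(g')$ for every convex $\varphi$.

\begin{definition}\label{def:risk}
A risk measure $\rho$ is \textit{regular} if $\rho(0)=0$, $\rho(g+y)=\rho(g)+y$ for $y\in\mathbb R$, and $|\rho(g)-\rho(g')|\le\Lambda\|g-g'\|_\infty$ for some $\Lambda$.
A regular $\rho$ is \textit{risk-averse} if one of the following holds:
\begin{enumerate}
\item[(i)] $\rho(yg)=y\rho(g)$ for $y\ge0$, and $g\preceq g'$ implies $\rho(g)\ge\rho(g')$.
\item[(ii)] $\rho(g)=\inf\{y\mid\PP(g(w)\le y)\ge\alpha\}$ is the value-at-risk at a level $\alpha\in(0,1/2)$.
\end{enumerate}
\end{definition}

Type (i) contains the Bayes risk, the worst-case risk, conditional value-at-risk, and the mean minus a positive multiple of the standard deviation or mean absolute deviation.
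Up to the sign convention, it contains every law-invariant coherent risk measure \citep{jouini,follmer}.

\paragraph{Regularity Assumption}
All objectives share a kernel $k$ on $\X\times\Omega$ with RKHS $\mathcal H$, and $\|f^{(m)}\|_{\mathcal H}\le B$ for a given $B>0$.
Fix $\nu>0$ and put $s=\nu+d/2$.

\begin{condition}\label{cond:kernel}
For each $x$, $k((x,\cdot),(x,\cdot))$ is one fixed Mat\'ern kernel with smoothness $\nu$ and unit variance.
The space $\mathcal H$ is the product over $x\in\X$ of the Sobolev spaces $H^s(\Omega)$, with an equivalent norm.
\end{condition}

This holds for the product of a Mat\'ern kernel and a nonsingular correlation matrix on $\X$.
It also holds for a joint Mat\'ern kernel when $\X\subset\mathbb R^p$, because a function on one slice $\{x\}\times\Omega$ can be extended to $\mathbb R^{p+d}$ and then multiplied by a smooth cutoff in $x$.

\paragraph{Gaussian Process Model}
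Each objective has the prior $\mathcal{GP}(0,k)$.
After $t$ evaluations, its posterior has mean $\mu^{(m)}_t$ and standard deviation $\sigma_t$.
Let $\kappa_t$ be the maximum of $\frac12\log\det(\bm I+\varsigma^{-2}\bm G)$ over the kernel matrices $\bm G$ of $t$ points.
For $\delta\in(0,1)$, we use the tradeoff parameter of \citet[Lemma 4.1]{inatsu},
\[
\beta_t^{1/2}=B+\sqrt{2\{\kappa_t+\log(M/\delta)\}}.
\]

\section{Sampling-based Methods}
In this section, we recall the algorithm of \cite{inatsu} and define the reflected box.

\subsection{Credible Interval and Bounding Box}
At iteration $t\ge0$, draw independent posterior paths $f^{(m)}_1,\dots,f^{(m)}_S$ for each $m$.
Path $j$ is \textit{accepted} at $x$ if $|f^{(m)}_j(x,w)-\mu^{(m)}_t(x,w)|\le\beta_{t+1}^{1/2}\sigma_t(x,w)$ for every $w$.
The sampling method sets
\[
\lcb^{(m)}_t(x)=\min_{j\ {\rm accepted}}\rho^{(m)}(f^{(m)}_j(x,\cdot)),\qquad
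\ucb^{(m)}_t(x)=\max_{j\ {\rm accepted}}\rho^{(m)}(f^{(m)}_j(x,\cdot)).
\]
If no path is accepted, we set both ends to $\rho^{(m)}(\mu^{(m)}_t(x,\cdot))$.

The \textit{reflection method} uses the parameters
\begin{equation}\label{eq:param}
u_t=\log\frac{8KM(t+1)^{K+1}}{\delta},\qquad S_t=\lceil4u_t\rceil,\qquad v_t=4+8B+8\sqrt{2u_t}.
\end{equation}
It draws $S_t$ paths and rejects none.
With $m$ and the argument $(x,\cdot)$ suppressed, the ends of its interval are
\begin{equation}\label{eq:reflect}
\rho(\mu_t)\pm\max_{j\le S_t}\big|\rho\big(\mu_t+v_t(f_j-\mu_t)\big)-\rho(\mu_t)\big|.
\end{equation}
In both methods, $\LCB_t(x)$ and $\UCB_t(x)$ denote the vectors of lower and upper ends.

\subsection{Acquisition Function and Stopping Condition}
The estimated Pareto set and the AF are
\[
\hat\Pi_t=\{x\mid D(\LCB_t(x),\LCB_t(\X))=0\},\qquad
a_t(x)=\max\{D(\UCB_t(x),\LCB_t(\hat\Pi_t)),0\}.
\]
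Given $\epsilon\in(0,1)$, the algorithm stops at the first iteration $\tau$ with $\max_xa_\tau(x)\le\epsilon$ and returns $\hat\Pi_\tau$.
We write $I_\tau=I(\hat\Pi_\tau)$.
Before that, it evaluates a maximizer $x_{t+1}$ of $a_t$ at an environment $w_{t+1}$.

\begin{condition}\label{cond:w}
One of the following holds.
\begin{itemize}
\item \textit{Uncontrollable setting:} $w_{t+1}$ is uniform on $\Omega$ and independent of the past.
\item \textit{Simulator setting:} $w_{t+1}$ maximizes $\sigma_t(x_{t+1},\cdot)$, with a fixed rule for ties, and $k((x,w),(x',w'))=0$ for $x\ne x'$.
\end{itemize}
\end{condition}
These are the two rules for $w_{t+1}$ in \cite{inatsu}. The independence of the designs in the simulator setting is an additional assumption of ours.

\section{Theoretical Analysis}
In this section, we state the results. All proofs are in Appendix \ref{app}.
Conditions \ref{cond:kernel} and \ref{cond:w} are assumed throughout.
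Positive constants such as $c,C,S_0,\epsilon_0$ may depend on $k,\varsigma,B,K,M,\delta$ and the risk measures.
They never depend on $\epsilon$, $S$ or the functions $f^{(m)}$.
We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Suppose that every $\rho^{(m)}$ is risk-averse and at least one is not the Bayes risk.
There are constants $c$ and $S_0$ with the following property.
Let $S\ge S_0$, and suppose that
\[
\Delta=c\{\log(S/\epsilon)\}^{-\nu/d}\ge\epsilon .
\]
Then there are functions $f^{(m)}$, affine in $w$ and with $\|f^{(m)}\|_{\mathcal H}\le B$, for which the algorithm with the sampling method stops and has $I_\tau\ge\Delta$, with probability at least $1-\delta$.
\end{theorem}

The proof uses only lower bounds on $\beta_t$, so the conclusion persists if the band is widened or the rejection step is removed.
Two designs suffice.
The example can also be placed on the convex design space $[0,1]$, by letting the kernel and the functions depend only on the half that contains $x$.
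Next, we give the matching upper bound.

\begin{theorem}\label{thm:upper}
Suppose that every $\rho^{(m)}$ is regular.
There are constants $C$ and $\epsilon_0$ with the following property.
Let $\epsilon\le\epsilon_0$, $S\ge\epsilon^{-C}$ and $\|f^{(m)}\|_{\mathcal H}\le B$ for all $m$.
Then, with probability at least $1-\delta$, the algorithm with the sampling method satisfies
\[
\tau\le C\{\epsilon^{-2}\log S\}^{1+d/(2\nu)},\qquad I_\tau\le\epsilon+C(\log S)^{-\nu/d}.
\]
If every $\rho^{(m)}$ is the Bayes risk, the second inequality can be replaced by $I_\tau\le2\epsilon$.
\end{theorem}

Thus, for the risk measures of Theorem \ref{thm:lower}, the worst-case discrepancy has order exactly $(\log S)^{-\nu/d}$ whenever $\epsilon^{-C}\le S\le\exp(c\epsilon^{-d/\nu})$.
Solving for $S$ gives the following.

\begin{corollary}\label{cor}
For the risk measures of Theorem \ref{thm:lower}, there are constants $c,C,S_0$ such that the sampling method has the following properties for all sufficiently small $\epsilon$.
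\begin{enumerate}
\item[(a)] If $S_0\le S\le\exp(c\epsilon^{-d/\nu})$, then $\PP(I_\tau>2\epsilon)\ge1-\delta$ for some functions of norm at most $B$.
\item[(b)] If $S\ge\exp(C\epsilon^{-d/\nu})$, then $\PP(I_\tau\le2\epsilon)\ge1-\delta$ for all functions of norm at most $B$.
\end{enumerate}
\end{corollary}

\subsection{Theoretical Error Analysis}
Theorem 4.4 of \cite{inatsu} gives $I_\tau\le\epsilon+\epsilon_{\rm lcb}+\epsilon_{\rm ucb}$ for an exactly maximized AF, provided that
\begin{equation}\label{eq:err}
\lcb^{(m)}_t(x)-\epsilon_{\rm lcb}\le\rho^{(m)}(g)\le\ucb^{(m)}_t(x)+\epsilon_{\rm ucb}
\end{equation}
for all $t,m,x$ and every $g$ in the credible band at $x$.
The next theorem limits what this route can certify.

\begin{theorem}\label{thm:param}
Suppose that some $\rho^{(m)}$ is risk-averse of type (i), possibly the Bayes risk.
There are constants $c$ and $S_0$ such that, for $S\ge S_0$ and with probability at least $1-\delta$, the sampling method violates \eqref{eq:err} for every $\epsilon_{\rm ucb}\le c(\log S)^{-\nu/d}$.
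\end{theorem}

Hence \eqref{eq:err} requires exponentially many paths even for the Bayes risk.
In that case the requirement comes from the analysis, by Theorem \ref{thm:upper}.
For every other risk-averse measure, Theorem \ref{thm:lower} shows that no analysis can remove it.

\subsection{Analysis of the Reflection Method}
The exponential cost can be avoided by changing how the paths are used.

\begin{theorem}\label{thm:reflect}
Suppose that each $\rho^{(m)}$ is concave or convex, and Lipschitz for $\|\cdot\|_\infty$.
Let $\|f^{(m)}\|_{\mathcal H}\le B$ for all $m$.
With probability at least $1-\delta$, all intervals \eqref{eq:reflect} contain the true risks, and the algorithm with the reflection method satisfies
\[
I_\tau\le\epsilon,\qquad \tau\le C\{\epsilon^{-1}\log(2/\epsilon)\}^{2+d/\nu},\qquad S_\tau\le C\log(2/\epsilon).
\]
\end{theorem}

The theorem covers all the examples of type (i) listed after Definition \ref{def:risk}, as well as the best-case risk and the negative standard deviation. It does not cover value-at-risk.
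The method does not need to know the Lipschitz constant.
The exponent $2+d/\nu$ is the one in the lower bound of \cite{scarlett} for optimizing a single function on $\Omega$.
It is obtained here for all $\nu>0$, whereas the termination bound of \citet[Theorem 4.2]{inatsu} needs $\beta_t\kappa_t/t$ to become small, which fails for $\nu\le d/2$.

\section{Conclusion}
In this study, we determined the approximation error of sampled bounding boxes for Mat\'ern kernels.
Its worst-case order is $(\log S)^{-\nu/d}$ for every risk-averse measure other than the mean.
For concave and convex risk measures, reflecting inflated paths about the plug-in risk gives valid boxes with logarithmically many paths.

The analysis has two limitations.
First, the design set is finite, the constants depend on its size, and the simulator setting requires independent designs.
We do not know the sharp rate for a joint Mat\'ern kernel on a continuum of designs.
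Second, Theorem \ref{thm:lower} does not cover Gaussian kernels, pure deviation measures, or values of $S$ below the constant $S_0$.

\appendix
\section*{Appendix}
\section{Proofs}\label{app}
Unnumbered constants $c,C$ may change from line to line.

\subsection{Properties of the Acquisition Function}
The first lemma holds for arbitrary boxes. Part (c) is the argument behind Theorem 4.4 of \cite{inatsu}.

\begin{lemma}\label{lem:af}
The following hold at every iteration $t$.
\begin{enumerate}
\item[(a)] $a_t(x)$ is at most the longest side of the box of $x$. If $x\in\hat\Pi_t$, it is at least the shortest side.
\item[(b)] If $t<\tau$ and $\UCB_t(x)<\UCB_t(x')$ in every coordinate, then $x_{t+1}\ne x$.
\item[(c)] If $t=\tau$ and every $F^{(m)}(x)$ is within $\eta$ of its interval, then $I_\tau\le\epsilon+2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every $\LCB_t(x)$ is dominated by $\LCB_t(x')$ for some $x'\in\hat\Pi_t$, which gives the first claim.
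If $x\in\hat\Pi_t$, then for each $x'$ there is an $m$ with $\lcb^{(m)}_t(x)\ge\lcb^{(m)}_t(x')$, which gives the second.

(b) If $x$ were selected, then $a_t(x)>0$ and hence $a_t(x')>a_t(x)$, a contradiction.

(c) For each $x$ there is an $x'\in\hat\Pi_t$ such that, coordinatewise,
\[
\bm F(x)\le\LCB_t(x')+\epsilon+\eta\le\bm F(x')+\epsilon+2\eta .
\]
Each $\bm y\in Z^\ast$ is dominated by some $\bm F(x)$, so $0\le D(\bm y,\bm F(\hat\Pi_t))\le\epsilon+2\eta$.
For $x''\in\hat\Pi_t$ and any $x$,
\[
\max_m\{F^{(m)}(x'')-F^{(m)}(x)\}\ge\max_m\{\lcb^{(m)}_t(x'')-\lcb^{(m)}_t(x')\}-\epsilon-2\eta\ge-\epsilon-2\eta .
\]
Hence $-\epsilon-2\eta\le D(\bm F(x''),\bm F(\X))\le0$.
\end{proof}

\subsection{Reduction to Fixed Evaluation Points}
By Condition \ref{cond:w}, the environment $w_{x,i}$ of the $i$-th evaluation of $x$ can be generated in advance.
The array $W=(w_{x,i})$ is i.i.d.\ uniform in the uncontrollable setting and deterministic in the simulator setting.
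We generate the noises in advance as well.
The data are then determined by the count vector $\bm n=(n_x)_{x\in\X}$.
For each $\bm n$ and $m$, we also generate independent centered posterior paths.
The algorithm visits each count vector at most once, so this construction preserves its law.

We condition on $W$ and take union bounds over the \textit{triples} $(\bm n,x,m)$.
At most $KM(t+1)^{K-1}$ triples have total count $t$.
For a fixed triple, write
\[
t=\sum_{x'}n_{x'},\quad n=n_x,\quad w_i=w_{x,i},\quad \beta=\beta_{t+1},\quad \rho=\rho^{(m)},\quad r_n=(1+n)^{-1/(2s)}.
\]
The first coordinate of $w$ is denoted by $w^1$.

Let $z_1,\dots,z_t$ be the evaluated points and $\varepsilon_1,\dots,\varepsilon_t$ the noises of objective $m$.
The posterior covariance is the reproducing kernel of
$\langle g,h\rangle_{\bm n}=\langle g,h\rangle_{\mathcal H}+\varsigma^{-2}\sum_ig(z_i)h(z_i)$.
The normal equations give
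\[
\langle\mu^{(m)}_t-f^{(m)},h\rangle_{\bm n}=-\langle f^{(m)},h\rangle_{\mathcal H}+\varsigma^{-2}\sum_i\varepsilon_ih(z_i).
\]
The first term is at most $B\|h\|_{\bm n}$ in absolute value, and the second has variance at most $\|h\|_{\bm n}^2$.

Let $f,\mu,\sigma$ be the restrictions of $f^{(m)},\mu^{(m)}_t,\sigma_t$ to the slice of $x$.
Let $Z,Z_1,Z_2,\dots$ be the centered posterior paths on this slice, and let $\|\cdot\|_\ast$ be their Cameron--Martin (RKHS) norm.
We have shown that the $j$-th path is $f+Y_j$, where
\begin{equation}\label{eq:decomp}
\mu-f=b+\xi,\qquad Y_j=b+\xi+Z_j,\qquad\|b\|_\ast\le B.
\end{equation}
Here $b$ is deterministic, and $\xi$ is centered Gaussian and independent of the $Z_j$.
The covariance of $\xi$ is dominated by that of $Z$, which is dominated by that of the prior Mat\'ern process $Z^0$ on $\Omega$.

The norm $\|h\|_\ast$ is the smallest $\|\cdot\|_{\bm n}$-norm of an extension of $h$.
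Using Condition \ref{cond:kernel}, and the extension by zero for the upper bound, we get
\begin{equation}\label{eq:norm}
c[h]_n\le\|h\|_\ast\le C[h]_n,\qquad [h]_n^2=\|h\|_{H^s}^2+\sum_{i\le n}h(w_i)^2 .
\end{equation}
In particular, the constant function satisfies $\|1\|_\ast\le Cr_n^{-s}$.
Finally, put $\|g\|_\sigma=\sup_w|g(w)|/\sigma(w)$.
Then $\|h\|_\sigma\le\|h\|_\ast$, and path $j$ is accepted exactly when $\|Z_j\|_\sigma\le\beta^{1/2}$.

We use the following known facts about a centered Gaussian element $Z$ of $C(\Omega)$ with Cameron--Martin norm $\|\cdot\|_\ast$; see \cite{bogachev} for (G1)--(G3).
The sets $A,A'$ are closed, symmetric and convex, $E$ is Borel, and $\Phi$ is the standard normal distribution function.
\begin{enumerate}
\item[(G1)] (Anderson) $\PP(Z+h\in A)\le\PP(Z\in A)$ for every $h$. If $Z'$ is centered Gaussian with a smaller covariance, then $\PP(Z'\in A)\ge\PP(Z\in A)$, and its Cameron--Martin unit ball is contained in that of $Z$.
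\item[(G2)] (Cameron--Martin and Cauchy--Schwarz) $\PP(Z\in E+h)\ge\PP(Z\in E)^2\exp(-\|h\|_\ast^2)$.
\item[(G3)] (Borell) $\PP(Z\in E+\{\|h\|_\ast\le u\})\ge\Phi(\Phi^{-1}(\PP(Z\in E))+u)$. If $|\Psi(g+h)-\Psi(g)|\le\|h\|_\ast$ for all $g,h$, then $\PP(\Psi(Z)\ge\mathbb E\Psi(Z)+u)\le e^{-u^2/2}$.
\item[(G4)] \citep{royen} $\PP(Z\in A\cap A')\ge\PP(Z\in A)\PP(Z\in A')$.
\item[(G5)] \citep[Lemma 3]{vdv} A Mat\'ern process $V$ of smoothness $\nu'$ on $\Omega$ satisfies $-\log\PP(\|V\|_\infty\le\eta)\le C\eta^{-d/\nu'}$ for small $\eta$.
\end{enumerate}

\subsection{Posterior of a Single Design}
\begin{lemma}\label{lem:design}
With probability at least $1-\delta/4$ over $W$, every triple and every $h\in H^s(\Omega)$ satisfy
\begin{equation}\label{eq:design}
\|h\|_2\le Cr_n^s\|h\|_\ast,\qquad\|h\|_\infty\le Cr_n^\nu\|h\|_\ast .
\end{equation}
In particular, $\sigma(w)\le Cr_n^\nu$ for all $w$.
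\end{lemma}
\begin{proof}
For bounded $n$ the claim is the Sobolev embedding, so let $n$ be large.
Partition $\Omega$ into cubes $Q$ of side $R$, where $1/R$ is an integer.
Let $|h|_Q$ be the Sobolev--Slobodeckij seminorm of order $s$ on $Q$, so that $\sum_Q|h|_Q^2\le C\|h\|_{H^s}^2$.
Write $\|h\|_Q=\sup_Q|h|$.
The Bramble--Hilbert lemma, which also holds for fractional orders \citep{dupont}, gives after scaling a polynomial $p_Q$ of degree less than $s$, linear in $h$, with
\begin{equation}\label{eq:bh}
\|h-p_Q\|_Q\le CR^\nu|h|_Q .
\end{equation}
It is enough to prove that, for some $R$ of order $r_n$ and all $Q$,
\begin{equation}\label{eq:local}
\|h\|_Q^2\le Cr_n^{2\nu}\Big\{|h|_Q^2+\sum_{i\le n:\,w_i\in Q}h(w_i)^2\Big\}.
\end{equation}
Indeed, \eqref{eq:design} then follows from \eqref{eq:norm}, because $\|h\|_\infty^2$ and $R^{-d}\|h\|_2^2$ are both at most $\sum_Q\|h\|_Q^2$.

\textit{Uncontrollable setting.}
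Take $R=1/\lceil1/r_n\rceil$, so that $nR^d$ has order $r_n^{-2\nu}$.
Consider the empirical Gram matrix of the monomials of degree less than $s$, rescaled to $Q$, over the points in $Q$.
After division by $nR^d$, its expectation is a fixed positive definite matrix.
By Bernstein's inequality, it lies between $1/2$ and $2$ times that matrix except with probability $C\exp(-cnR^d)$.
These probabilities are summable over $Q$, $x$ and $n$.
Hence, with probability at least $1-\delta/4$, the following holds for all $n$ above a constant.
Each $Q$ contains at most $2nR^d$ points, and $\sum_{w_i\in Q}p(w_i)^2\ge cnR^d\|p\|_Q^2$ for all polynomials $p$ of degree less than $s$.
Applying this to $p_Q$ and using \eqref{eq:bh} gives \eqref{eq:local}.

\textit{Simulator setting.}
By \eqref{eq:bh}, for every $R$ the evaluation map $h\mapsto(h(w_i))_{i\le n}$ on $H^s$ is within squared Hilbert--Schmidt distance $CnR^{2\nu}$ of a map of rank at most $CR^{-d}$.
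So the eigenvalues of the kernel matrix $\bm G$ beyond the first $CR^{-d}$ sum to at most $CnR^{2\nu}$.
As the trace is $n$, the $j$-th largest eigenvalue is at most $Cnj^{-2s/d}$.
The maximal posterior variance is nonincreasing, and each $w_i$ attains it at its step. Therefore
\[
n\log(1+\varsigma^{-2}\|\sigma\|_\infty^2)\le\log\det(\bm I+\varsigma^{-2}\bm G)\le\int_0^\infty\log(1+Cnu^{-2s/d})\,{\rm d}u\le Cn^{d/(2s)} .
\]
This gives $\|\sigma\|_\infty\le Cr_n^\nu$, that is, $\|h\|_\infty\le Cr_n^\nu[h]_n$ for all $h$.

We now localize this inequality.
Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(0,1)^d$ and equal to one on a central cube.
Let $\chi_Q$ be its rescaling to $Q$.
Scaling from the unit cube gives the first inequality below. The second follows from \eqref{eq:bh} and the equivalence of norms on polynomials:
\[
\|\chi_Qh\|_{H^s}\le C(|h|_Q+R^{-\nu}\|h\|_Q),\qquad\|h\|_Q\le C(\|\chi_Qh\|_\infty+R^\nu|h|_Q).
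\]
Using $\|\chi_Qh\|_\infty\le Cr_n^\nu[\chi_Qh]_n$, we obtain
\[
\|h\|_Q^2\le Cr_n^{2\nu}\sum_{w_i\in Q}h(w_i)^2+C(r_n^{2\nu}+R^{2\nu})|h|_Q^2+C(r_n/R)^{2\nu}\|h\|_Q^2 .
\]
Choose $R/r_n$ large but bounded. The last term is then absorbed by the left side, which proves \eqref{eq:local}.
\end{proof}

From now on, $W$ is fixed and satisfies \eqref{eq:design}.

\begin{lemma}\label{lem:var}
For every triple, $\int_\Omega\sigma^{-2}\le Cr_n^{-2\nu}$ and $\beta\ge2\kappa_{t+1}\ge cr_t^{-d}$.
For $u>0$,
\begin{equation}\label{eq:sup}
\PP\big(\|Z\|_\sigma>C\sqrt{\log(n+2)}+u\big)\le e^{-u^2/2},
\end{equation}
and the same inequality holds for $\xi$.
\end{lemma}
\begin{proof}
If $h(w)=1$, then $\sigma(w)^{-1}\le\|h\|_\ast$.
A smooth bump of radius $r_n$ centered at $w$ therefore gives
\[
\sigma(w)^{-2}\le C\big(r_n^{-2\nu}+\#\{i\le n\mid|w_i-w|\le r_n\}\big).
\]
Integrating and using $nr_n^d\le r_n^{-2\nu}$ proves the first claim.
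This argument applies to arbitrary points.
So each of $t+1$ points chosen by maximal variance on one slice has variance at least $cr_t^{2\nu}$, and $\kappa_{t+1}\ge c(t+1)r_t^{2\nu}=cr_t^{-d}$.

The choice $h=1$ gives $\sigma\ge cr_n^s$.
Thus the unit-variance process $Z/\sigma$ has canonical distance at most $C\sqrt{1+n}\,|w-w'|^{\min\{\nu,1/2\}}$.
Dudley's entropy bound yields $\mathbb E\|Z\|_\sigma\le C\sqrt{\log(n+2)}$.
Now \eqref{eq:sup} follows from (G3), and the claim for $\xi$ from (G1).
\end{proof}

The next lemma quantifies the penalty on a design that does not depend on the environment.
We use two criteria for the convex order \citep[Section 3.A]{shaked}.
If $\bar g=\bar g'$, then $g\preceq g'$ is equivalent to each of
\begin{align}
\|g-y\|_1&\le\|g'-y\|_1&&\text{for all }y\in\mathbb R,\label{eq:cx1}\\
\min_{|E|=u}\int_Eg&\ge\min_{|E|=u}\int_Eg'&&\text{for all }u\in(0,1),\label{eq:cx2}
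\end{align}
where $|E|$ is the measure of $E\subset\Omega$.

\begin{lemma}\label{lem:penalty}
Let $Y=b+\xi+Z$ or $Y=Z$.
There is a constant $c_1$ such that, outside an event of probability $C\exp(-cr_n^{-d})$, we have $\|Y\|_1>c_1r_n^\nu$ and $\bar Y\le r_n^\nu$.
If $\rho$ is risk-averse and is not the Bayes risk, we also have $\rho(Y)\le-c_1r_n^\nu$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large.
Write $r=r_n$ and $G=Y-\mathbb EY$.
The covariance of $G$ lies between that of $Z$ and twice that of $Z$.
By \eqref{eq:decomp} and \eqref{eq:design}, $\bar Y$ is Gaussian with mean and standard deviation $O(r^s)$.
So for each fixed $c'>0$, we have $\bar Y\le c'r^\nu$ outside an event of the stated probability.

Fix $\alpha<1/2$.
Let $\psi$ equal one on $(-\infty,-2]$, zero on $[-1,\infty)$, and be linear in between.
For $\theta>0$, put $\Psi(g)=\int\psi(g/(\theta r^\nu))$.
Since $G(w)$ has variance at least $\sigma(w)^2$, Lemma \ref{lem:var} gives
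\[
\mathbb E\Psi(G)\ge\int\PP(G(w)\le-2\theta r^\nu)\,{\rm d}w\ge\frac12-\theta r^\nu\int\sigma^{-1}\ge\frac12-C\theta .
\]
Fix $\theta$ so that the right side exceeds $\alpha$.
By \eqref{eq:design}, $|\Psi(g+h)-\Psi(g)|\le\|h\|_2/(\theta r^\nu)\le Cr^{d/2}\|h\|_\ast$.
Hence $|\Psi(Y)-\Psi(G)|\le Cr^{d/2}$, and (G3) gives $\PP(\Psi(Y)<\alpha)\le C\exp(-cr^{-d})$.
The same argument applies to $-Y$.
So, outside an event of the stated probability,
\begin{equation}\label{eq:spread}
|\{Y\le-\theta r^\nu\}|\ge\alpha,\qquad|\{Y\ge\theta r^\nu\}|\ge\alpha .
\end{equation}
This proves the claim for type (ii).
With $\alpha=1/4$, it also gives $\min_y\|Y-y\|_1\ge\theta r^\nu/2$.

For type (i), let $g_\pm(w)={\rm sign}(w^1-1/2)$ and $\lambda=-\rho(g_\pm)$.
Since $0\preceq g_\pm$, we have $\lambda\ge0$.
For $q\ge0$, $\|qg_\pm-y\|_1=\max\{q,|y|\}$.
By \eqref{eq:cx1}, every $g$ with $\bar g=0$ therefore satisfies
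$(\min_y\|g-y\|_1)g_\pm\preceq g\preceq\|g\|_\infty g_\pm$.
Consequently, for every $g$,
\begin{equation}\label{eq:firstorder}
\bar g-\lambda\|g-\bar g\|_\infty\le\rho(g)\le\bar g-\lambda\min_y\|g-y\|_1 .
\end{equation}
If $\lambda=0$, then $\rho$ is the Bayes risk.
Otherwise, taking $c'=\min\{1,\lambda\theta/4\}$ gives $\rho(Y)\le-\lambda\theta r^\nu/4$.
\end{proof}

\subsection{Properties of the Sampled Boxes}
Put $L_t=\log\{S(t+2)\}$ and $\gamma=1/(80K)$.
Part (d) below adapts a standard argument for randomly centered small balls; see \cite{dereich}.

\begin{lemma}\label{lem:boxes}
Suppose that all risk measures are regular.
There are constants $c,C_1,C_2,t_0,S_0$ with the following property.
Let $S\ge S_0$, and let $A\subset C(\Omega)$ be closed, symmetric and convex with $\PP(Z^0\in A)\ge S^{-1/40}$.
Then, with probability at least $1-3\delta/4$, the following hold for all triples.
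\begin{enumerate}
\item[(a)] Both ends of the sampled interval are within $C_1r_n^\nu\sqrt{L_t}$ of $\rho(f)$.
\item[(b)] If $\rho$ is risk-averse and $r_n^{-d}\ge C_2L_t$, then $\rho(Y_j)\le r_n^\nu$ for all $j$. If in addition $\rho$ is not the Bayes risk, then $\rho(Y_j)\le-c_1r_n^\nu$ for all $j$.
\item[(c)] Some path is accepted. The length of the interval is at least $c\,r_n^s\min\{r_n^{-d},\log S\}^{1/2}$ if $t\le S$, and at least $r_n^s\,t^{-\nu/(4s)}$ if $t>S$.
\item[(d)] If $t_0\le t\le S^\gamma$, then some accepted path has $Y_j\in2A$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:var}, $\beta$ grows at least as a power of $t$.
Using \eqref{eq:sup}, we can fix $t_0$ with two properties.
First, $\PP(\|Z\|_\sigma\le\beta^{1/2}/4)\ge1/2$ whenever $t\ge t_0$.
Second, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:half}
\|b+\xi\|_\sigma\le\beta^{1/2}/2\quad\text{for all triples with }t\ge t_0 .
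\end{equation}
All other exceptional events below have total probability tending to zero as $S\to\infty$, uniformly in $W$, $A$ and the functions.

(a) and (b).
Events of probability at most $e^{-(K+2)L_t}$ can be excluded for all triples and all $j$, because $\sum_{t\ge0}KM(t+1)^{K-1}Se^{-(K+2)L_t}\to0$.
Together with Lemma \ref{lem:penalty}, this proves (b) for large $C_2$.
Together with \eqref{eq:sup}, it gives $\|\xi\|_\sigma,\|Z_j\|_\sigma\le C\sqrt{L_t}$.
Then (a) follows from $\sigma\le Cr_n^\nu$ and the Lipschitz property of $\rho$.
For $t>S$ we have $C\sqrt{L_t}\le\beta^{1/2}$, so no path is rejected.

(c) We condition on the data. First let $t\le S$.
The set $E=\{g\mid\|g\|_\sigma\le\beta^{1/2}/2\}$ satisfies $\PP(Z\in E)\ge c$.
For $t\ge t_0$ this holds by the choice of $t_0$.
For $t<t_0$, $E$ contains a sup-norm ball of fixed radius, and (G1) and (G5) apply.
Let $q$ be a median of $\rho(\mu+Z)$ given $Z\in E$, and put
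\[
E_\pm=\{g\in E\mid\pm(\rho(\mu+g)-q)\ge0\},\qquad y=c\,r_n^s\min\{r_n^{-d},\log S\}^{1/2}.
\]
For small $c$, the constant function $y$ has $\|y\|_\ast^2\le\min\{\beta,\log S\}/4$.
By (G2), each of the sets $E_++y$ and $E_--y$ has probability at least $cS^{-1/4}$.
So both contain some $Z_j$, except with probability $2\exp(-cS^{3/4})$.
These two paths are accepted, and their risks differ by at least $2y$.
The union bound is over $O(S^K)$ triples.

Now let $t>S$.
We can write $Z=Z'+N/\|1\|_\ast$, where $N$ is a standard normal variable independent of $Z'$.
Then $\rho(\mu+Z)=\rho(\mu+Z')+N/\|1\|_\ast$ has a density bounded by $Cr_n^{-s}$.
The probability that all $S$ risks are within $r_n^st^{-\nu/(4s)}$ of the first is at most $(Ct^{-\nu/(4s)})^{S-1}$.
The sum of these bounds over the triples with $t>S$ tends to zero.

(d) Put $A'=A\cap\{\|g\|_\sigma\le\beta^{1/2}/4\}$ and $\phi=\log2+(\log S)/40$.
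By (G1) and (G4),
\[
\PP(\xi\in A')\ge\PP(Z\in A')\ge e^{-\phi}.
\]
By (G3), with probability at least $1-e^{-\phi}$ we can write $\xi=g+h$ with $g\in A'$ and $\|h\|_\ast\le2\sqrt{2\phi}$.
Given such a $\xi$, (G2) yields
\[
\PP(Z\in A'-b-h)\ge\exp\{-2\phi-(B+2\sqrt{2\phi})^2\}\ge\exp(-18\phi-2B^2)\ge cS^{-1/2}.
\]
If $Z_j$ lies in this set, then $Y_j\in2A'\subset2A$.
By \eqref{eq:half}, $\|Z_j\|_\sigma\le\|Y_j\|_\sigma+\|b+\xi\|_\sigma\le\beta^{1/2}$, so the path is accepted.
The failure probability is at most $S^{-1/40}+\exp(-c\sqrt S)$ for each of $O(S^{1/80})$ triples.
\end{proof}

We record a consequence for termination.
On the event of Lemma \ref{lem:boxes}, Lemma \ref{lem:af}(a) shows that a design evaluated at iteration $t$ has $\epsilon<2C_1r_n^\nu\sqrt{L_t}$.
Equivalently, $1+n<(4C_1^2L_t/\epsilon^2)^{s/\nu}$.
Hence
\begin{equation}\label{eq:stop1}
T\le K(4C_1^2L_T/\epsilon^2)^{s/\nu}\qquad\text{for every integer }0\le T\le\tau .
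\end{equation}
It follows that $\tau$ is finite. Taking logarithms gives a constant $C_3$ with
\begin{equation}\label{eq:stop2}
L_\tau\le C_3\log(S/\epsilon),\qquad\tau\le C\{\epsilon^{-2}\log(S/\epsilon)\}^{s/\nu}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}
Put $\ell=(\log S)^{-\nu/d}$.
We first show that a design with a linear dependence on the environment loses only an arbitrarily small multiple of $\ell$.

\begin{lemma}\label{lem:slope}
Let $\rho$ be risk-averse, let $B_0,\theta>0$, and put $g_0(w)=B_0(w^1-1/2)$.
There is a constant $C_4$ such that, for all large $S$, some closed symmetric convex set $A$ satisfies $\PP(Z^0\in A)\ge S^{-1/40}$ and
\[
\|h\|_\infty\le C_4\ell,\qquad\rho(g_0+h)\ge\rho(g_0)-\theta\ell\qquad\text{for all }h\in2A .
\]
\end{lemma}
\begin{proof}
Put $\theta'=\theta/(8\Lambda+1)$ and $\eta=\theta'\ell$.
Let $\zeta\in(0,1/8)$ be a constant chosen below, and let $J=\lceil C_4/(\zeta\theta')\rceil$.
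Let $U$ be the set of $w\in\Omega$ for which $w^1$ is within $2\zeta$ of $\{0,1\}$ for type (i), or of the level $\alpha$ for type (ii).
Define $A$ by
\[
2A=\Big\{h\ \Big|\ \|h\|_\infty\le C_4\ell,\quad\sup_U|h|\le\eta,\quad\Big|\int_{w^1\le i/J}h\Big|\le\zeta\eta\ \text{ for all }i\in[J]\Big\}.
\]

\textit{Probability of $A$.}
The process $w\mapsto Z^0(\zeta w)$ has spectral density at most
\[
C\zeta^{2\nu}(\zeta^2+|\omega|^2)^{-s}\le C\zeta^{2\nu}(1+|\omega|^2)^{-s}+C_\zeta(1+|\omega|^2)^{-s-\nu},
\]
where only $C_\zeta$ depends on $\zeta$.
Its covariance is thus dominated by that of $C\zeta^\nu V+C_\zeta V'$, where $V,V'$ are independent Mat\'ern processes of smoothness $\nu$ and $2\nu$.
By (G1), (G5) and stationarity, every cube $Q$ of side $\zeta$ satisfies, for small $\eta$,
\[
-\log\PP\Big(\sup_Q|Z^0|\le\eta/2\Big)\le C\zeta^d\eta^{-d/\nu}+C_\zeta\eta^{-d/(2\nu)} .
\]
The set $U$ is covered by $C\zeta^{1-d}$ such cubes.
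Each of the $J$ integral constraints has probability at least $c\zeta\eta$.
Therefore (G4) gives
\[
-\log\PP(Z^0\in A)\le\big\{CC_4^{-d/\nu}+C\zeta(\theta')^{-d/\nu}+o(1)\big\}\log S\qquad(S\to\infty).
\]
This is at most $(\log S)/40$ if $C_4$ is large, $\zeta$ is small, and then $S$ is large.

\textit{Type (ii).}
Here $\rho(g_0)=B_0(\alpha-1/2)$.
Let $h\in2A$.
On $U$ we have $g_0+h\ge g_0-\eta$.
Where $w^1>\alpha+2\zeta$, we have $g_0+h\ge\rho(g_0)$ for large $S$.
So $|\{g_0+h\le y\}|<\alpha$ for every $y<\rho(g_0)-\eta$, which gives $\rho(g_0+h)\ge\rho(g_0)-\eta$.

\textit{Type (i).}
Let $h\in2A$, $h_0=h-\bar h$ and $E_u=\{w^1\le u\}$.
The definitions of $A$ and $J$ give
\[
|\bar h|\le\zeta\eta,\qquad\|h_0\|_\infty\le2C_4\ell,\qquad\sup_U|h_0|\le2\eta,\qquad\Big|\int_{E_u}h_0\Big|\le3\zeta\eta\quad\text{for all }u .
\]
Note that $\int_{E_u}g_0=-B_0u(1-u)/2$.
We claim that every set $E$ of measure $u$ satisfies
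\begin{equation}\label{eq:lorenz}
\int_E(g_0+h_0)\ge-\frac{B_0}2u(1-u)-4\eta\min\{u,1-u\}.
\end{equation}
If $\zeta\le u\le1-\zeta$, then for large $S$,
\begin{align*}
\int_E(g_0+h_0)-\int_{E_u}(g_0+h_0)&=\int({\bf 1}_E-{\bf 1}_{E_u})\{B_0(w^1-u)+h_0\}\\
&\ge-\int\big(\|h_0\|_\infty-B_0|w^1-u|\big)_+\ge-\frac{4C_4^2\ell^2}{B_0}\ge-\zeta\eta ,
\end{align*}
and \eqref{eq:lorenz} follows.
If $u<\zeta$, we use that $g_0+h_0\ge\min\{g_0,B_0(\zeta-1/2)\}-2\eta$ on all of $\Omega$ for large $S$.
The right side is nondecreasing in $w^1$, so its integral over $E$ is at least its integral over $E_u$, which is $-B_0u(1-u)/2-2\eta u$.
If $u>1-\zeta$, we apply the mirror image of this argument to the complement of $E$ and use $\int(g_0+h_0)=0$.
This proves \eqref{eq:lorenz}.

Since $\min\{u,1-u\}\le2u(1-u)$, \eqref{eq:lorenz} and \eqref{eq:cx2} give $g_0+h_0\preceq(B_0+16\eta)(w^1-1/2)$.
The last function is within $8\eta$ of $g_0$.
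Hence $\rho(g_0+h)\ge\rho(g_0)-8\Lambda\eta-\eta=\rho(g_0)-\theta\ell$.
\end{proof}

\paragraph{The Functions}
Relabel the objectives so that $\rho^{(1)}$ is not the Bayes risk, and fix a design $x^\circ$.
For $x\ne x^\circ$ and $m\ge2$, define
\[
f^{(1)}(x^\circ,\cdot)=g_0-\rho^{(1)}(g_0),\qquad f^{(1)}(x,\cdot)=\Delta,\qquad f^{(m)}(x^\circ,\cdot)=B_0,\qquad f^{(m)}(x,\cdot)=0 .
\]
By Condition \ref{cond:kernel}, we can fix $B_0$ so that all norms are at most $B$ whenever $\Delta\le B_0$, which holds for large $S$.
Then $\bm F(x^\circ)=(0,B_0,\dots,B_0)$, and $\bm F(x)=(\Delta,0,\dots,0)\in Z^\ast$ for $x\ne x^\circ$.
Thus $I(\{x^\circ\})\ge\Delta$, and it remains to show that $\hat\Pi_\tau=\{x^\circ\}$.

Put $\bar n_t=\lceil(C_2L_t)^{2s/d}\rceil$, which is nondecreasing in $t$.
Choose $c_2$ with $c_1r_{\bar n_t}^\nu\ge3c_2L_t^{-\nu/d}$ for all $t$ and $S$.
Take $A$ from Lemma \ref{lem:slope} for $\rho^{(1)}$ with $\theta=2^{-\nu/d}c_2$.
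We work on the events of Lemmas \ref{lem:design} and \ref{lem:boxes}, which hold together with probability at least $1-\delta$.
By \eqref{eq:stop2}, the algorithm stops.
If the constant in the definition of $\Delta$ is at most $c_2C_3^{-\nu/d}$, then
\begin{equation}\label{eq:gap}
\Delta\le c_2L_t^{-\nu/d}\qquad\text{for all }t\le\tau .
\end{equation}

\paragraph{The Other Designs Are Rarely Evaluated}
We prove by induction that $n_x\le\bar n_t$ for all $x\ne x^\circ$ at each iteration $t\le\tau$.
Suppose that this holds at some $t<\tau$, and that $n_x=\bar n_t$ for some $x\ne x^\circ$.
We must show that $x$ is not selected.
By Lemma \ref{lem:boxes}(b),(c) and \eqref{eq:gap}, for large $S$,
\begin{equation}\label{eq:flat}
\ucb^{(1)}_t(x)\le-2c_2L_t^{-\nu/d},\qquad\ucb^{(m)}_t(x)<B_0/2\quad(m\ge2).
\end{equation}
On the other hand, we claim that
\begin{equation}\label{eq:sloped}
\ucb^{(1)}_t(x^\circ)\ge-c_2L_t^{-\nu/d},\qquad\ucb^{(m)}_t(x^\circ)\ge B_0/2\quad(m\ge2).
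\end{equation}

Suppose first that $t\le S^\gamma$.
For large $S$, we have $t\ge\bar n_t\ge t_0$ and $L_t\le2\log S$.
Lemmas \ref{lem:boxes}(d) and \ref{lem:slope} give $\ucb^{(1)}_t(x^\circ)\ge-\theta\ell$ and $\ucb^{(m)}_t(x^\circ)\ge B_0-C\ell$, which imply \eqref{eq:sloped}.

Suppose next that $t>S^\gamma$.
Then $L_t\le C\log t$, and the induction hypothesis gives $n_{x^\circ}\ge t-K\bar n_t\ge t/2$ for large $S$.
By Lemma \ref{lem:boxes}(a), each upper end at $x^\circ$ is within $Ct^{-\nu/(2s)}\sqrt{\log t}$ of the truth.
This again implies \eqref{eq:sloped} for large $S$.

By \eqref{eq:flat}, \eqref{eq:sloped} and Lemma \ref{lem:af}(b), $x$ is not selected. This completes the induction.

\paragraph{The Other Designs Are Not Returned}
Let $x\ne x^\circ$, and let $n\le\bar n_\tau$ be its final count.
We show that every side of its final box is longer than $\epsilon$.

If $\tau\le S$, then $r_n^{-d}\le C\log S$.
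By Lemma \ref{lem:boxes}(c), every side is at least $cr_n^\nu\ge c_3\ell$ for a constant $c_3$.
If the constant in the definition of $\Delta$ is smaller than $c_3$, this exceeds $\Delta\ge\epsilon$.

If $\tau>S$, then $L_\tau\le3\log\tau$.
By Lemma \ref{lem:boxes}(c), every side is at least $c\tau^{-\nu/(4s)}(\log\tau)^{-s/d}$.
By \eqref{eq:stop1}, $\epsilon\le C\tau^{-\nu/(2s)}\sqrt{\log\tau}$, which is smaller for large $S$.

Since $a_\tau(x)\le\epsilon$, Lemma \ref{lem:af}(a) gives $x\notin\hat\Pi_\tau$.
The set $\hat\Pi_\tau$ is nonempty, so it equals $\{x^\circ\}$.
None of the lower bounds imposed on $S$ depends on $\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}}
Let $A=\{\|g\|_\infty\le C(\log S)^{-\nu/d}\}$.
By (G5), we can choose $C$ so that $\PP(Z^0\in A)\ge S^{-1/40}$ for large $S$.
We work on the events of Lemmas \ref{lem:design} and \ref{lem:boxes}.

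Let $\epsilon\le1/2$ and $S\ge\epsilon^{-C}$ with $C$ large.
Then $S\ge S_0$, and \eqref{eq:stop2} gives both the stated bound on $\tau$ and $\tau\le S^\gamma$.
For $t<t_0$, Lemma \ref{lem:boxes}(c) shows that all sides of all boxes are at least $cr_{t_0}^s$.
If $\epsilon_0$ is smaller than this constant, Lemma \ref{lem:af}(a) gives $\tau\ge t_0$.

Thus Lemma \ref{lem:boxes}(d) applies at iteration $\tau$.
Every true risk is within $C(\log S)^{-\nu/d}$ of its interval, and Lemma \ref{lem:af}(c) gives the bound on $I_\tau$.

For Bayes risks, use $A=\{g\mid|\bar g|\le\epsilon/4\}$ instead.
It satisfies $\PP(Z^0\in A)\ge c\epsilon\ge S^{-1/40}$.
Every true risk is then within $\epsilon/2$ of its interval, so $I_\tau\le2\epsilon$.
This proves Theorem \ref{thm:upper}.

Part (b) of the corollary follows at once.
For part (a), let $\log S\le c'\epsilon^{-d/\nu}$.
Then $\log(S/\epsilon)\le2c'\epsilon^{-d/\nu}$ for small $\epsilon$.
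If $c'$ is small, Theorem \ref{thm:lower} applies with $\Delta\ge3\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:param}}
Consider $t=0$ and any design.
The constant $g=\beta_1^{1/2}$ lies in the band and has $\rho(g)=\beta_1^{1/2}$.
By \eqref{eq:firstorder}, $\rho$ is at most the mean.
So an accepted prior path $Z^0$ with $\rho(Z^0)\ge\beta_1^{1/2}-\eta$ satisfies $\|Z^0-\beta_1^{1/2}\|_1\le\eta$.

Let $Z$ be the centered posterior path after $n$ points of any fixed array satisfying \eqref{eq:design}, and take $\eta=c_1r_n^\nu$.
By (G1) and Lemma \ref{lem:penalty},
\[
\PP(\|Z^0-\beta_1^{1/2}\|_1\le\eta)\le\PP(\|Z^0\|_1\le\eta)\le\PP(\|Z\|_1\le\eta)\le C\exp(-cr_n^{-d}).
\]
Choose the smallest $n$ for which the right side is at most $S^{-2}$.
Then $\eta$ has order $(\log S)^{-\nu/d}$, and $\eta<\beta_1^{1/2}$ for large $S$.
With probability at least $1-1/S$, we get $\ucb_0(x)<\rho(g)-\eta$.
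This includes the case in which no path is accepted and $\ucb_0(x)=0$. \qed

\subsection{Proof of Theorem \ref{thm:reflect}}
Fix a triple, and write $u=u_t$, $v=v_t$ and $e=\mu-f=b+\xi$.
Replacing $\rho$ by $-\rho$ does not affect coverage, so assume that $\rho$ is convex.
Choose $q$ with $\PP(\rho(f+vZ/2)\le q)\ge3/4$ and $\PP(\rho(f+vZ/2)\ge q)\ge1/4$.
The set
\[
A=\{h\mid\rho(f+vh/2)\le q,\ \rho(f-vh/2)\le q\}
\]
is closed, symmetric and convex, and $\PP(Z\in A)\ge1/2$.
It does not depend on the noises.

First, $A$ contains every $h$ with $\|h\|_\ast\le1/2$.
Indeed, if $h\notin A$, there is a continuous linear functional $l$ with $|l|\le1$ on $A$ and $l(h)>1$.
Since $\PP(|l(Z)|\le1)\ge1/2$, the standard deviation of $l(Z)$ is less than $2$.
Hence $1<l(h)\le2\|h\|_\ast$.

By (G1) and (G3), $\xi\in A+\{\|h\|_\ast\le\sqrt{2u}\}$ with probability at least $1-\exp(-u)$.
In that case, \eqref{eq:param} and \eqref{eq:decomp} give $e\in(1+2B+2\sqrt{2u})A=(v/4)A$, and therefore
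\begin{equation}\label{eq:three}
\rho(f)\le q,\qquad\rho(f-e)\le q,\qquad\rho(f+2e)\le q .
\end{equation}
Except with probability $(3/4)^{S_t}\le\exp(-u)$, some $j\le S_t$ has $\rho(f+vZ_j/2)\ge q$.
The function $f+vZ_j/2$ is the midpoint of $\mu+vZ_j$ and $f-e$.
By convexity and \eqref{eq:three}, $\rho(\mu+vZ_j)\ge q$.
So the radius in \eqref{eq:reflect} is at least $q-\rho(\mu)$.
Since $\mu$ is the midpoint of $f$ and $f+2e$, \eqref{eq:three} also gives
\[
\rho(f)-\rho(\mu)\le q-\rho(\mu),\qquad\rho(\mu)-\rho(f)\le\rho(f+2e)-\rho(\mu)\le q-\rho(\mu).
\]
Thus the interval contains $\rho(f)$.
The total failure probability over all triples is at most $\sum_{t\ge0}2KM(t+1)^{K-1}\exp(-u_t)\le\delta/2$.

For termination, \eqref{eq:sup} and a union bound give $\|Z_j\|_\sigma\le C\sqrt{\log(t+2)}$ for all triples and all $j\le S_t$, with probability at least $1-\delta/4$.
By Lemma \ref{lem:design} and the Lipschitz property, every interval then has length at most $Cr_n^\nu\log(t+2)$.
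As in \eqref{eq:stop1}, every integer $T\le\tau$ satisfies $T\le K\{C\epsilon^{-1}\log(T+2)\}^{2s/\nu}$.
This gives the bounds on $\tau$ and $S_\tau$.
Finally, Lemma \ref{lem:af}(c) with $\eta=0$ gives $I_\tau\le\epsilon$.
The failure probabilities, including that of Lemma \ref{lem:design}, sum to at most $\delta$. \qed

\end{document}
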